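# Subproblem Complexity of Nonsmooth Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Level and bundle methods interact with the feasible set by solving subproblems, and these often dominate their cost. We ask how many subproblems are needed to minimize an $L$-Lipschitz convex function on $\mathbb R^n$, to within $\varepsilon$, over a convex set of diameter $D$, when work on the objective is free. We describe a variable-metric level method that needs $O(\sqrt n\ln(nLD/\varepsilon))$ projections, each computed in relative scale with any fixed accuracy. Our main result is that this is nearly optimal. For $\sqrt n\le LD/\varepsilon\le 2^n$, every method with subproblems of polynomial size, even a randomized one, needs $n^{1/2-o(1)}\ln(LD/\varepsilon)$ of them in the worst case. A subproblem may be an arbitrary question about the feasible set, posed and answered in polynomially many bits. The same bound holds for convex quadratic subproblems with real data, solved exactly.

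**Keywords** Level method · Approximate projections in relative scale · Decomposition methods · Lower complexity bounds · Self-concordant barriers

**Mathematics Subject Classification** 90C25 · 90C60 · 68Q11

## 1 Introduction

The problem studied here is

$$f^*:=\min_{x\in Q}f(x),\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and $L$-Lipschitz, and $Q\subset\mathbb R^n$ is a compact convex set of diameter at most $D$. One point of $Q$ is known, and we take it to be the origin. For a target accuracy $0<\varepsilon\le LD$ we write

$$R:=LD/\varepsilon .$$

The *level method* of Lemaréchal, Nemirovskii and Nesterov [1] builds a piecewise-linear model of $f$. Each of its $O(R^2)$ iterations minimizes the model over $Q$ and projects onto a level set of the model within $Q$. Other bundle, decomposition and splitting methods divide the work similarly: information about $f$ is condensed and handed to a *subproblem* over $Q$. To reduce the cost of these subproblems, Richtárik [2] showed that they may be solved approximately, in *relative scale*. His analysis keeps the $O(R^2)$ bound when the projections have relative accuracy of order $R^{-4}$. The underlying question is how many subproblems are needed at all, and how accurately they must be solved.

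Several upper bounds are known. Cutting-plane methods [3] need $O(n\ln(nR))$ projections. Thekumparampil et al. [4] need $O(R)$, and ask whether this can be reduced. The *proximal path-following method* of Tran-Dinh, Kyrillidis and Cevher [5] brings the square-root complexity of interior-point methods [6] to variable-metric subproblems solved with small absolute error.

The lower bounds known to us concern more restricted methods or other resources. There are bounds for particular classes of interior-point methods [7, 8]. A bound of order $R$ holds for Euclidean proximal oracles in sufficiently high dimension [9]. Rounds have been bounded for distributed methods with structured iterates [10] and for parallel queries to a local oracle [11]. The total number of bits exchanged is studied in [12, 13], and a trade-off between rounds and bits for linear programs in the plane in [14]. None of these excludes a method that randomizes, packs many cuts into each subproblem, and finishes after, say, $n^{0.4}\ln R$ subproblems.

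**Contribution.** We determine the number of subproblems up to a factor $n^{o(1)}$. The main result (Theorem 5.1) allows a subproblem to be any question about $Q$ that is posed and answered in $B$ bits, where $B\ge\max\{n,\log_2R\}$. For $R\ge\sqrt n$, every method, randomized or not, needs

$$N\ \ge\ \frac{\sqrt n\,\ln R}{\exp\big(O(\sqrt{\ln n\,\ln\ln B})\big)}\tag{2}$$

subproblems in the worst case, provided $\ln B\le n^{c_0}$ for a small absolute constant $c_0$ and $n$ is large. The denominator is $n^{o(1)}$ whenever $\ln B=n^{o(1)}$. Theorem 5.2 extends (2) to exactly solved quadratic subproblems with real data. The same theorems show that the $O(R)$ bound of [4] is optimal among such methods of polynomial size once $n\ge R^{2+\eta}$, for any fixed $\eta>0$ and large $R$.

In the other direction, $O((1+\rho)\sqrt n\ln(nR))$ projections of relative accuracy $\rho$ suffice (Theorem 3.1). Thus $\rho$ can be any constant. This upper bound combines the idea of [5] with the approximate projections of [2] and the universal barrier. We do not count the cost of evaluating the barrier.

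**Contents.** Section 2 defines the model and the method, and Section 3 analyzes the method. Section 4 proves the geometric inequality behind the lower bound. Section 5 derives the lower bound from it.

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the standard inner product and norm, and $\|h\|_H:=\langle Hh,h\rangle^{1/2}$. The expression $[\,\cdot\,]$ equals 1 if the statement inside is true and 0 otherwise. The field with $q$ elements is $\mathbb F_q$.

## 2 Barrier Level Method

### 2.1 Counting Subproblems

A *method* knows $f,L,D$ and $\varepsilon$. It may use randomness and unlimited computation, but it learns about $Q$ only by calling a *solver*, which knows $Q$ and not $f$. On every instance it must output, with probability at least $2/3$, a point $\hat x$ with

$$\operatorname{dist}(\hat x,Q)\le\varepsilon/L,\qquad f(\hat x)\le f^*+\varepsilon.\tag{3}$$

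Its complexity $N$ is the largest number of calls that it makes. We consider two kinds of calls.

**Definition 2.1 (Bit Model)** *A* $B$-bit method *sends $B$ bits in each call and receives $B$ bits. The answer may be computed from $Q$ and all earlier communication by any rule, designed together with the method.*

**Definition 2.2 (Real Model)** *In each call, a* quadratic method of size $M$ *specifies real data $H\succeq0$, $h$, $A$ and $a$, where $A$ has $M$ rows. It receives an arbitrary exact minimizer of*

$$\min\big\{\tfrac12\langle Hy,y\rangle+\langle h,y\rangle\ :\ y\in Q\times\mathbb R^M,\ Ay\le a\big\},\tag{4}$$

*or the report that there is none.*

Both subproblems of the level method have the form (4), with $M$ the number of cuts.

### 2.2 The Barrier

In Sections 2 and 3 we normalize so that $L=D=1$ and $f(0)=0$. Put

$$\hat Q:=Q\times\mathbb R,\qquad K:=\{(x,\tau):\|x\|\le1,\ f(x)\le\tau\le2\},\qquad y_0:=(0,1).$$

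Let $F$ be a $\nu$-self-concordant barrier for $K$. Write $\|h\|_y:=\|h\|_{\nabla^2F(y)}$, and let $\|\cdot\|_y^*$ be the dual norm. We use the following standard facts [6], [15, Chapter 4], in which $y\in\operatorname{int}K$, $y'\in K$ and $r=\|h\|_y$.

- **(F1)** If $y+h\in\operatorname{int}K$, then $F(y+h)\ge F(y)+\langle\nabla F(y),h\rangle+r-\ln(1+r)$.
- **(F2)** If $r<1$, then $y+h\in\operatorname{int}K$ and $(1-r)\|\cdot\|_y\le\|\cdot\|_{y+h}\le(1-r)^{-1}\|\cdot\|_y$. If $r\le\frac12$, then $F(y+h)\le F(y)+\langle\nabla F(y),h\rangle+r^2$.
- **(F3)** $\|\nabla F(y)\|_y^*\le\sqrt\nu$, $\ \langle\nabla F(y),y'-y\rangle\le\nu$, and $F(\frac{y+y'}2)\le F(y)+\nu\ln2$.
- **(F4)** If $\nabla F(y)=0$, then $\|y'-y\|_y\le3\nu$.

**Lemma 2.1** *The set $K$ has a barrier $F$ with $\nu=3(n+1)$ and $\nabla F(y_0)=0$.*

*Proof* By Lee and Yue [16], the universal barrier $F_0$ of $K$ has parameter $\vartheta=n+1$. If $y\in K$, then $y_0-\frac12(y-y_0)$ has $\|x\|\le\frac12$ and $\frac12\le\tau\le2$, so it lies in $K$. By (F3), the affine function

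$$\psi(y):=2\vartheta+\langle\nabla F_0(y_0),y-y_0\rangle$$

is nonnegative on $K$. Since $\psi(y_0)>0$, it is positive on $\operatorname{int}K$. Take $F:=F_0-2\vartheta\ln\psi$. □

From now on $F$ is this barrier. For $t>0$ and $y=(x,\tau)$, let $F_t(y):=t\tau+F(y)$. Let $F_t^*$ be the infimum of $F_t$ over $\hat Q\cap\operatorname{int}K$.

### 2.3 Projection Subproblem

Fix $\rho\ge0$ and put $c:=\sqrt{1+\rho}$. Following [2], a point $z$ of a set $\mathscr L$ is a *$\rho$-approximate projection* of $y$ onto $\mathscr L$ in the norm $\|\cdot\|_H$ if

$$\|z-y\|_H\le c\inf_{z'\in\mathscr L}\|z'-y\|_H.$$

At the current point $y$ we need a vector $g$ and a symmetric matrix $H$ satisfying

$$\|g-\nabla F_t(y)\|_y^*\le\frac1{64c},\qquad \tfrac12\|\cdot\|_y\le\|\cdot\|_H\le2\|\cdot\|_y .\tag{5}$$

The level set is defined by a single cut:

$$\mathscr L:=\{z\in\hat Q:\langle g,z-y\rangle\le-\tfrac14\}.\tag{6}$$

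Projection onto $\mathscr L$ is a subproblem (4) with $M=1$.

### 2.4 The Algorithm

> **Barrier Level Method**
>
> (1) **Input:** $F,\ \nu,\ R,\ \rho$.
>
> (2) **Initialization:** $y:=y_0$, $\ t:=1/4$.
>
> (3) **While** $t<3\nu R$:
>
>  (a) Choose $g$ and $H$ satisfying (5).
>
>  (b) Compute a $\rho$-approximate projection $z$ of $y$ onto (6) in the norm $\|\cdot\|_H$, or find that (6) is empty.
>
>  (c) If $z$ exists and $\|z-y\|_H\le2c$, set $y:=y+(z-y)/(256c^2)$ (*descent step*). Otherwise set $t:=(1+\frac1{8\sqrt\nu})\,t$ (*penalty step*).
>
> (4) **Output** $x$, where $y=(x,\tau)$.

## 3 Iteration Complexity Analysis

The first lemma says that a nearby projection gives progress. The second says that a distant one certifies near-optimality, even after $t$ is increased.

**Lemma 3.1** *A descent step keeps $y$ in $\hat Q\cap\operatorname{int}K$ and decreases $F_t$ by at least $1/(2048c^2)$.*

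*Proof* By (5) and (6), we have $\|z-y\|_y\le4c$ and $\langle\nabla F_t(y),z-y\rangle\le-\frac14+\frac1{16}$. With $s=1/(256c^2)$, the step has local norm at most $4cs\le\frac12$. By (F2) it stays in $\operatorname{int}K$, and $F_t$ decreases by at least $\frac3{16}s-16c^2s^2=1/(2048c^2)$. It stays in $\hat Q$ by convexity. □

**Lemma 3.2** *If a penalty step replaces $t$ by $t'$, then $F_{t'}(y)-F_{t'}^*\le\frac12$.*

*Proof* In a penalty step, every point of $\mathscr L$ is at $H$-distance more than 2 from $y$. Let $y'\in\hat Q$ and $r=\|y'-y\|_y$. If $r\le1$, then $y'\notin\mathscr L$, so (5) gives $\langle\nabla F_t(y),y'-y\rangle\ge-\frac{17}{64}$. If $r>1$, apply this to $y+(y'-y)/r\in\hat Q$. In both cases,

$$\langle\nabla F_t(y),y'-y\rangle\ge-\tfrac{17}{64}\max\{1,r\}.$$

With $\theta=1/(8\sqrt\nu)$ we have $\nabla F_{t'}=(1+\theta)\nabla F_t-\theta\nabla F$. Hence (F3) yields

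$$\langle\nabla F_{t'}(y),y'-y\rangle\ge-\big(\tfrac98\cdot\tfrac{17}{64}+\tfrac18\big)\max\{1,r\}\ge-\tfrac12\max\{1,r\}.$$

If also $y'\in\operatorname{int}K$, then by (F1),

$$F_{t'}(y')-F_{t'}(y)\ge r-\ln(1+r)-\tfrac12\max\{1,r\}\ge-\tfrac12 .\qquad\square$$

**Theorem 3.1 (Upper Bound)** *For every $\rho\ge0$, the Barrier Level Method returns $x\in Q$ with $f(x)\le f^*+\varepsilon$ after at most*

$$N=\big(1024(1+\rho)+1\big)\big\lceil9\sqrt\nu\ln(12\nu R)\big\rceil,\qquad\nu=3(n+1),$$

*subproblems. For fixed $\rho$, it yields a $B$-bit method with $O(\sqrt n\ln(2nR))$ calls and $B=O(n^{5/2}\ln(2nR))$.*

*Proof* Initially $F_t(y)-F_t^*\le\frac12$, because $y_0$ minimizes $F$ and $\tau\ge-1$ on $K$. By Lemmas 3.1 and 3.2 this inequality persists, and at most $1024c^2$ descent steps precede each penalty step. There are at most $\lceil9\sqrt\nu\ln(12\nu R)\rceil$ penalty steps.

Let $x^*$ solve (1), and let $y'$ be the midpoint of the final $y=(x,\tau)$ and $(x^*,f^*)$. By (F3),

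$$F_t(y)-\tfrac12\le F_t(y')\le F_t(y)-\tfrac t2(\tau-f^*)+\nu\ln2 .$$

Thus $f(x)-f^*\le\tau-f^*\le3\nu/t\le1/R$.

In the bit model, run the method with $2R$ in place of $R$. The solver stores $y$, performs steps (b) and (c), and reports the type of step and a rounded copy $\tilde y$ of $y$. The set $K$ has diameter less than 4 and contains the ball of radius $\frac12$ about $y_0$. So (F2) and (F4) give, at every iterate,

$$\tfrac14\|h\|\le\|h\|_y\le6\nu\,2^N\|h\|.\tag{7}$$

Therefore $O(N)$ bits per coordinate ensure that $\|\tilde y-y\|_y\le1/(512c)$ and $\|\tilde y-y\|\le1/(2R)$. By (F2), $\nabla F_t(\tilde y)$ then has at most half the error allowed in (5), and $\|\cdot\|_{\tilde y}$ is within one percent of $\|\cdot\|_y$. By (7), rounding the entries of $\nabla F_t(\tilde y)$ and $\nabla^2F(\tilde y)$ to within $1/(4096c(n+1))$ preserves (5). By (7) and (F3), each rounded entry takes $O(N)$ bits. Hence $B=O(n^2N)$, and the final $\tilde y$ gives (3). □

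## 4 Fork Inequality

The lower bound encodes a long sequence of table look-ups in problem (1). The odd look-ups will be stored in $f$ and the even ones in $Q$. This section constructs the required embedding.

Fix a power of two $q\ge2$, an integer $\kappa\ge2$ and an even integer $T\ge2$. Let $\ell$ be the least positive integer with $q^\ell\ge T$. A *pointer* is a polynomial over $\mathbb F_q$ of degree less than $\kappa$. The set $\mathcal P$ of pointers has $m:=q^\kappa$ elements. A *path of length $k$* is a sequence $v=(v_0,\dots,v_k)$ of pointers.

Step $j$ is a *fork* of two paths $u,v$ if $u_{j-1}=v_{j-1}$ and $u_j\ne v_j$. The pair $(u,v)$ is *even* if $u_0=v_0$ and all its forks are even steps. It is *odd* if $u_0=v_0$ and all its forks are odd steps. The paths may meet and fork again any number of times.

We want to distinguish even pairs from odd pairs by the sign of an inner product, with a good margin and in low dimension. The starting point is a standard family of nearly orthogonal vectors.

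**Lemma 4.1 (cf. [17])** *For $0<\gamma<1$ there are unit vectors $\varphi(p)\in\mathbb R^d$, $p\in\mathcal P$, with $d\le(q\kappa/\gamma)^2$ and $0\le\langle\varphi(p),\varphi(p')\rangle\le\gamma$ for $p\ne p'$.*

*Proof* Choose an extension field $\mathbb F$ of $\mathbb F_q$ with $\kappa/\gamma\le|\mathbb F|\le q\kappa/\gamma$. Let $\varphi(p)$ be the normalized indicator vector of the graph of $p$ in $\mathbb F^2$. Distinct pointers agree at fewer than $\kappa$ points. □

These vectors detect a fork with error $\gamma$ per step. Simply adding over $T$ steps requires $\gamma\lesssim1/T$, hence about $T^3$ coordinates, and leads only to the exponent $1/3$ in (2). To do better, we attach to each step a label computed from earlier pointers at several time scales, an idea reminiscent of tree codes [18]. The labels cost only about $T$ coordinates per step, and they remove almost all the errors.

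**Lemma 4.2** *There are unit vectors $a(u),b(u)\in\mathbb R^{n_0}$, indexed by the paths of length $T$, with*

$$n_0\le2^{13}\,T^2q^9\kappa^{4\ell+4},\tag{8}$$

*such that $\langle a(u),b(u)\rangle=0$ and, for $u\ne v$,*

$$\langle a(u),b(v)\rangle\ge\frac1{3T}\ \text{ if }(u,v)\text{ is even},\qquad\langle a(u),b(v)\rangle\le-\frac1{3T}\ \text{ if }(u,v)\text{ is odd}.$$

*Proof* Apply Lemma 4.1 with $\gamma=1/(8q\kappa^\ell)$, so that $d\le64q^4\kappa^{2\ell+2}$.

Arrange the steps in a tree. For $0\le r\le\ell$ and a multiple $i$ of $q^r$ with $0\le i<T$, the *interval of level $r$ with anchor $i$* is

$$I=\{i+1,\dots,i+q^r\}\cap\{1,\dots,T\}.$$

For $r\ge1$ it splits into at most $q$ intervals of level $r-1$, its *children*. Assign distinct elements $\xi_J\in\mathbb F_q$ to the children $J$ of each interval. Given paths $u,v$, define at level 0

$$w_{\{j\}}:=(-1)^j\,\langle\varphi(u_{j-1}),\varphi(v_{j-1})\rangle\,\big(1-\langle\varphi(u_j),\varphi(v_j)\rangle\big).\tag{9}$$

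For an interval $I$ of positive level with anchor $i$, define

$$w_I:=\sum_{J\text{ child of }I}\big[u_i(\xi_J)=v_i(\xi_J)\big]\,w_J .\tag{10}$$

*Step 1: the sign of $w_I$.* Let $(u,v)$ be even, and let $I$ have level $r$ and anchor $i$. We claim:

- (i) If the paths agree at $i$ and throughout $I$, then $w_I=0$.
- (ii) If they agree at $i$ but not throughout $I$, then $w_I\ge1-\gamma-q\gamma\sum_{s=0}^{r-1}\kappa^s$.
- (iii) If they differ at $i$, then $w_I\ge-\gamma\kappa^r$.

The bound in (ii) is at least $1-\gamma-q\gamma\kappa^\ell\ge\frac34$. So the three claims together imply $w_I\ge-\gamma\kappa^r$ in every case.

For $r=0$ the claims follow from (9). In case (ii), step $j$ is a fork and is therefore even.

Now assume the claims at level $r-1$. Claim (i) is immediate. In case (ii), all brackets in (10) equal 1. The first child on which the paths differ has an anchor at which they agree, so (ii) applies to it. Every other child contributes at least $-\gamma\kappa^{r-1}$, which proves (ii). In case (iii), the polynomials $u_i$ and $v_i$ are distinct, so fewer than $\kappa$ brackets are nonzero. Each remaining child contributes at least $-\gamma\kappa^{r-1}$, which proves (iii).

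Let $w(u,v)$ be the value at the root, whose level is $\ell$ and whose anchor is 0. We have shown that $w(u,u)=0$, and that $w(u,v)\ge\frac34$ for even pairs with $u\neq v$. The same argument applied to $-w$ gives $w(u,v)\le-\frac34$ for odd pairs with $u\ne v$.

*Step 2: $w$ is an inner product.* For a step $j$, let $I_0,\dots,I_\ell$ be the intervals containing it, where $I_r$ has level $r$ and anchor $i_r$. Define the label

$$\lambda_j(v):=\big(v_{i_r}(\xi_{I_{r-1}})\big)_{r=1}^{\ell}\in\mathbb F_q^{\ell}.$$

Expanding (10) gives $w(u,v)=\sum_{j=1}^T[\lambda_j(u)=\lambda_j(v)]\,w_{\{j\}}$. Let $e_\lambda$, $\lambda\in\mathbb F_q^\ell$, be the standard basis of $\mathbb R^{q^\ell}$, and put

$$\begin{aligned}a(u)&:=\frac1{\sqrt{2T}}\bigoplus_{j=1}^T(-1)^j\,e_{\lambda_j(u)}\otimes\varphi(u_{j-1})\otimes\big(1,-\varphi(u_j)\big),\\ b(v)&:=\frac1{\sqrt{2T}}\bigoplus_{j=1}^Te_{\lambda_j(v)}\otimes\varphi(v_{j-1})\otimes\big(1,\varphi(v_j)\big).\end{aligned}$$

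These are unit vectors, and $\langle a(u),b(v)\rangle=w(u,v)/(2T)$. Their dimension is $n_0=Tq^\ell d(d+1)\le2qT^2d^2$, which gives (8). □

The main result of this section handles arbitrarily long paths with only two more coordinates. Successive pieces of a path are placed in the same space at decreasing scales; nested scales are also used in [3, 14]. The two extra coordinates cancel the influence of the larger scales.

**Theorem 4.1 (Fork Inequality)** *Let $S\ge1$ be an integer and $\delta:=1/(30T)$. There are vectors $X(v),Y(v)\in\mathbb R^{n_0+2}$ of norm at most $\frac32$, indexed by the paths of length $ST$, such that*

$$\begin{aligned}\langle Y(u),X(v)\rangle&\ge5\delta^{2S-1}&&\text{if }(u,v)\text{ is even and }u\ne v,\\ \langle Y(u),X(v)\rangle&\le0&&\text{if }(u,v)\text{ is odd, including }u=v .\end{aligned}$$

*Proof* For $s=0,\dots,S-1$, let $v^s:=(v_{sT},\dots,v_{(s+1)T})$. Define

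$$\alpha(v):=\sum_{s<s'}\delta^{s+s'}\langle a(v^s),b(v^{s'})\rangle,\qquad\beta(u):=\sum_{s>s'}\delta^{s+s'}\langle a(u^s),b(u^{s'})\rangle,$$

$$X(v):=\Big(\sum_s\delta^sb(v^s),\,-\alpha(v),\,1\Big),\qquad Y(u):=\Big(\sum_s\delta^sa(u^s),\,1,\,-\beta(u)\Big).$$

Since $\delta\le1/60$, the first components have norm at most $60/59$, and $|\alpha|,|\beta|\le(1-\delta)^{-2}-1\le\frac52\delta$. The norm bound follows. Moreover,

$$\begin{aligned}\langle Y(u),X(v)\rangle={}&\sum_s\delta^{2s}\langle a(u^s),b(v^s)\rangle+\sum_{s<s'}\delta^{s+s'}\langle a(u^s)-a(v^s),\,b(v^{s'})\rangle\\&+\sum_{s>s'}\delta^{s+s'}\langle a(u^s),\,b(v^{s'})-b(u^{s'})\rangle .\end{aligned}\tag{11}$$

If $u=v$, every term vanishes. Otherwise let $\sigma$ be the first index with $u^\sigma\ne v^\sigma$. Every term of (11) with an index below $\sigma$ vanishes.

The paths $u^\sigma$ and $v^\sigma$ start at the same pointer. Since $T$ is even, they form an even or odd pair according as $(u,v)$ does. By Lemma 4.2, the diagonal term with index $\sigma$ is at least $10\delta^{2\sigma+1}$ in the even case and at most $-10\delta^{2\sigma+1}$ in the odd case. The remaining terms have total absolute value at most

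$$2\delta^{2\sigma}\big((1-\delta)^{-2}-1\big)\le5\delta^{2\sigma+1}.$$

As $\sigma\le S-1$, both inequalities follow. □

## 5 Lower Complexity Bound

### 5.1 Following Pointers

Fix $u_0\in\mathcal P$. Let $g_1,\dots,g_k:\mathcal P\to\mathcal P$ be independent, uniformly random maps, and put $u_j:=g_j(u_{j-1})$. One party holds the maps with odd indices and another holds those with even indices. They exchange $B$-bit messages $M_1,\dots,M_{k-1}$. Message $M_j$ is a function of the earlier messages and of the maps held by the owner of $g_j$.

The next lemma is a weak form of the pointer-chasing bounds of Nisan and Wigderson [19] and Yehudayoff [20]. We include the standard argument for completeness.

**Lemma 5.1** *Let $\mathcal P_0$ be a fixed half of $\mathcal P$. If $m\ge13k^3(B+\log_2m)$, then every function of the messages predicts whether $u_k\in\mathcal P_0$ with probability less than $2/3$.*

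*Proof* Let $Z_j:=(M_1,u_1,\dots,M_j,u_j)$. Fixing $Z_j$ imposes conditions that each involve the maps of one party only. So the inputs of the two parties are conditionally independent given $Z_j$.

Let $e_j$ be the expected total variation distance between the law of $u_j$ given $Z_{j-1}$ and the uniform law. Then $e_1=0$. Fix $j<k$, and let $\Delta(z,p)\in[0,1]$ be the distance from uniform of the law of $g_{j+1}(p)$ given $Z_{j-1}=z$. Given $Z_{j-1}$, the map $g_{j+1}$ is independent of $(M_j,u_j)$. Therefore

$$e_{j+1}=\mathbf E\,\Delta(Z_{j-1},u_j)\le e_j+\frac1m\sum_{p\in\mathcal P}\mathbf E\,\Delta(Z_{j-1},p).$$

The values $g_{j+1}(p)$ are independent and uniform. Hence their mutual informations with $Z_{j-1}$ sum to at most the entropy of $Z_{j-1}$, which is at most $k(B+\log_2m)$ bits. By the inequalities of Pinsker and Jensen,

$$e_{j+1}-e_j\le\Big(\frac{k(B+\log_2m)\ln2}{2m}\Big)^{1/2}<\frac1{6k}.$$

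Thus $e_k<\frac16$, and a prediction is correct with probability at most $\frac12+e_k$. □

### 5.2 Arbitrary Subproblems

For $B\ge n\ge2$, set

$$\kappa:=\lceil8\log_2B\rceil,\qquad q:=2^{\lceil\sqrt{\log_2\kappa\,\cdot\,\log_2n}\,\rceil},\qquad\omega:=\frac{\sqrt n}{q^{12}}.\tag{12}$$

Then $\omega=\sqrt n\,\exp(-O(\sqrt{\ln n\,\ln\ln B}))$ for large $n$. We can now prove the main result.

**Theorem 5.1 (Lower Bound)** *Let $R\ge120$ and $B\ge\max\{n,\log_2R\}$, and suppose that $\omega\ge2$. Then every $B$-bit method, deterministic or randomized, has complexity*

$$N\ \ge\ \frac14\,\min\Big\{\omega,\frac R{60}\Big\}\,\max\Big\{1,\frac{\ln R}{4\ln n}\Big\}.\tag{13}$$

*This holds even if $Q$ is a polytope and $f$ is a multiple of the distance to a polytope.*

*Proof* By scaling, assume that $L=1$ and $D=3$, so that $\varepsilon=3/R$.

*Parameters.* Let $T$ be the largest even integer not exceeding $\min\{\omega,R/60\}$. It is at least half of this minimum, and $30T\le n$. Let $S\ge1$ be the largest integer with $2(30T)^{2S-1}\le R$. By maximality, $R<(30T)^{2S+2}\le n^{4S}$. It therefore suffices to prove that $N\ge k/2$, where $k:=ST$. With $\delta=1/(30T)$, the choice of $S$ gives

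$$2\varepsilon\le3\delta^{2S-1}.\tag{14}$$

We check that the vectors of Theorem 4.1 fit in $\mathbb R^n$. The assumption $\omega\ge2$ gives $B\ge n\ge64$. It also gives $\kappa\le n$, since otherwise $q\ge n$. By (12), it follows that $q\ge\kappa\ge48$. Next,

$$\ell-1\le\frac{\log_2n}{\log_2q}\le\frac{\log_2q}{\log_2\kappa},$$

so $\kappa^{\ell+1}\le q\kappa^2\le q^3$. By (8),

$$n_0+2\le2^{14}T^2q^{21}\le T^2q^{24}\le n .$$

We pad the vectors with zeros.

We also check the hypothesis of Lemma 5.1. Since $S\le\log_2R\le B$ and $T\le B$, we have $k\le B^2$. Moreover $m^{1/8}\ge B\ge64$, which implies $\log_2m\le m^{1/8}$. Hence $13k^3(B+\log_2m)\le26m^{7/8}\le m$.

*The instance.* Take $g_1,\dots,g_k$, the path $u=(u_0,\dots,u_k)$ and the set $\mathcal P_0$ as in Section 5.1. With $v$ ranging over the paths of length $k$ that start at $u_0$, define

$$\begin{aligned}C&:=\operatorname{conv}\{X(v):v_j=g_j(v_{j-1})\text{ for all odd }j,\ v_k\in\mathcal P_0\},\\ Q&:=\operatorname{conv}\big(\{0\}\cup\{X(v):v_j=g_j(v_{j-1})\text{ for all even }j\}\big),\end{aligned}$$

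and let $f(x):=\operatorname{dist}(x,C)$. The set $C$ is nonempty because $k$ is even. The function $f$ is convex and 1-Lipschitz, and depends only on the odd maps. The set $Q$ contains the origin, has diameter at most 3, and depends only on the even maps.

If $u_k\in\mathcal P_0$, then $X(u)\in C\cap Q$, and so $f^*=0$.

Suppose instead that $u_k\notin\mathcal P_0$. Each path $v$ in the definition of $C$ differs from $u$ and cannot fork from it at an odd step, so $(u,v)$ is even. Each path $v$ in the definition of $Q$ cannot fork from $u$ at an even step, so $(u,v)$ is odd. By Theorem 4.1, the linear function $\langle Y(u),\cdot\rangle$ is at least $5\delta^{2S-1}$ on $C$ and at most 0 on $Q$. Since $\|Y(u)\|\le\frac32$, inequality (14) gives

$$f^*\ge\tfrac{10}3\delta^{2S-1}>2\varepsilon .$$

Consequently, a point $\hat x$ satisfying (3) has $f(\hat x)\le\varepsilon$ if and only if $u_k\in\mathcal P_0$.

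*The reduction.* Suppose that $N<k/2$. After adding dummy calls, $N=k/2-1$. The owner of the odd maps runs the method, and the owner of the even maps runs the solver. This takes $k-2$ messages. The first party then sends $[f(\hat x)\le\varepsilon]$ as message $k-1$.

This bit predicts whether $u_k\in\mathcal P_0$ with probability at least $2/3$. By averaging, the same is true for some fixed outcome of the random choices of the method and solver. This contradicts Lemma 5.1. □

### 5.3 Exact Subproblems with Real Data

A real number can carry unlimited information, so Theorem 5.1 does not apply directly to Definition 2.2. On the instances above, however, only polynomially many bits of a quadratic subproblem matter. The proof uses two facts from real algebraic geometry.

- **(A1)** Consider a formula over the reals with two blocks of quantifiers, in which the numbers of variables and polynomials, and the degrees, are at most $W$. It is equivalent to a Boolean combination of sign conditions on $2^{W^{O(1)}}$ polynomials of degree $2^{W^{O(1)}}$ in the free variables [21].
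- **(A2)** Any $s$ polynomials of degree at most $d$ in $p$ variables realize at most $(O(sd))^p$ sign vectors [22, 23].

**Theorem 5.2** *There is an absolute constant $C_0$ with the following property. Let $R\ge120$, define $\omega$ by* (12) *with $B=\lceil n+M+\log_2R\rceil^{C_0}$, and suppose that $\omega\ge2$. Then every quadratic method of size $M$, deterministic or randomized, satisfies* (13).

*Proof* We simulate each call by a $B$-bit question and answer on the instances of Theorem 5.1. Let $V$ consist of the origin and all points $X(v)$ with $v_0=u_0$. Both parties know $V$, and $Q$ is the convex hull of a subset of $V$ known to the solver.

For $U\in V^{n+1}$, let $\operatorname{val}(U)\in[-\infty,+\infty]$ be the optimal value of (4) with $\operatorname{conv}U$ in place of $Q$. A finite value is attained, since the feasible set is a polyhedron and the objective is quadratic. The method sends the ordering, with ties, of all the numbers $\operatorname{val}(U)$. The solver returns a best tuple $U$ among those formed from the generators of $Q$.

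By Carathéodory's theorem, $\operatorname{val}(U)$ is the optimal value of (4). The method can therefore compute a valid exact answer from $U$ alone.

It remains to count the possible orderings. The relation $\operatorname{val}(U)\le\operatorname{val}(U')$ says that for every point feasible for $U'$, there is a point feasible for $U$ with no larger objective. This is a formula as in (A1), with $W=O((n+M)^2)$ and with the data of (4) as free variables. There are $|V|^{2(n+1)}$ such formulas. By (A1) and (A2), an ordering is specified by $(n+M)^{O(1)}\log_2|V|$ bits, and so is the answer $U$.

Finally, $\log_2|V|\le1+k\kappa\log_2q$, where $k\le n\log_2R$, $q\le n$ and $\kappa=O(\log B)$. Both messages thus fit in $B$ bits if $C_0$ is large enough. The proof of Theorem 5.1 now applies. □

Table 1 compares the bounds. For subproblems of polynomial size, $\omega=n^{1/2-o(1)}$ as long as $\ln\ln R=n^{o(1)}$. This range extends far beyond $R=2^n$.

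| accuracy | lower bound | upper bound |
|---|---|---|
| $120\le R\le60\,\omega$ | $R/240$ | $O(R)$, by [4] |
| $R\ge\sqrt n$ | $\omega\ln R/(16\ln n)$ | $O(\sqrt n\ln R)$, by Theorem 3.1 |

**Table 1** Number of quadratic subproblems needed to solve (1), assuming $\omega\ge2$ and $M\ge1$.

## 6 Concluding Remarks

At high accuracy, problem (1) takes about $\sqrt n\ln R$ subproblems over the feasible set. A single cut, a suitable metric and a fixed relative accuracy achieve this number. In the range covered above, exact solves, polynomially many cuts, randomization and arbitrary polynomial-size questions about $Q$ can save at most a factor $n^{o(1)}$.

Three limitations remain. The lower bound is asymptotic, and we do not know whether the factor $n^{o(1)}$ can be made polylogarithmic. The hard polytopes have very large descriptions, so the result does not bound the cost of solving an explicitly given linear program of polynomial size. Finally, the Barrier Level Method economizes only on work over $Q$, and using it in practice requires an epigraph barrier whose derivatives can be estimated to the accuracy (5).
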